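# A Short Proof of the Envelope Theorem in Vector Differential Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the envelope theorem of García and Melguizo Padial for equality constrained vector programs in Banach spaces. As in their work, the parameter is nonzero, the regular $T$-optimal solutions admit a differentiable selection, and the composition of $T$ with the dual perturbation map is differentiable at the parameter considered. Under these assumptions, the graph of the perturbation map is locally a retract of the graph of the dual perturbation map. Differentiating the retraction gives the sensitivity formula, and one argument transfers both derivability and tangential regularity from the dual map to the primal one.

**Key words:** Envelope Theorem; Set-valued Map; Retraction; Tangential Regularity; Contingent Derivative; Clarke Derivative.

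## 1 Introduction

The envelope theorem expresses the derivative of the optimal value of a parametric program in terms of a Lagrange multiplier. Its use in economics goes back to Hotelling [1] and Samuelson [2], and constrained versions were treated by Afriat [3] and Silberberg [4]. Balbás, Fernández and Jiménez Guerra [5] carried it to vector programs by means of $T$-optimal solutions, which minimize the objective after a positive operator $T$ has been applied to it. Different $T$-optimal solutions may have different objective values, so later sensitivity results were formulated with set-valued derivatives [6–9].

The envelope theorem in this set-valued form is due to García and Melguizo Padial [10, Theorem 3.11]. It computes the derivative of the perturbation map $\Phi$ as a multiplier term plus a projection of the derivative of the dual perturbation map $\Psi$. Their proof, the only one we know, first studies the auxiliary map $\check\Psi(p)=\Psi(p)(p)$ [10, Theorem 3.10]. For this purpose it develops a canonical reduction of premultipliers and verifies two sequential conditions, Properties $\mathfrak R$ and $\mathfrak S$, required by the product rules of [6, 9]. It then passes from $\check\Psi$ to $\Phi$ using projection theorems from [6, 7], sum rules from [11], and the envelope theorem of [5].

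Our objective is to replace this chain by one observation. A premultiplier determines the corresponding optimal value through an explicit map, and this map has an explicit right inverse on the graph of $\Phi$. Tangent vectors can therefore be carried in both directions between the two graphs. The proof uses only elementary differential calculus, including the implicit function theorem, together with the Hahn–Banach and open mapping theorems.

We obtain both theorems of [10] in full, with two small improvements. Under the standing assumptions and the differentiability of $T\Psi$ at the given parameter, the formulas hold whether or not $\Psi$ is derivable. Moreover, the tangentially regular case does not require $T\Psi$ to be continuously differentiable.

The ingredients have precedents. Proposition 3.4 uses the primal-dual device of Silberberg [4]. Inclusions for images of tangent cones, such as (4) below, are standard; see [11, Chapter 4] and [12, Chapter 5]. Formula (6) is a simplified form of the rank-one correction applied to sequences in the proof of [10, Theorem 3.10]. Our contribution is to treat that correction as a single map of the parameter and the optimal value, and to pair it with the retraction (10).

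Section 2 fixes the setting and proves a lemma on retracts. Section 3 contains the two main results, Theorems 3.6 and 3.7, and closes with an example.

## 2 Notation and preliminaries

### 2.1 Statement of the problem

Let $X,P,Y,Z,W$ be real Banach spaces, with $W$ ordered by a closed convex cone $W_+$ such that $W_+\cap(-W_+)=\{0\}$. We write $\mathfrak L(\cdot,\cdot)$ for spaces of bounded operators with the operator norm. Differentiability is always meant in the Fréchet sense.

Let $D\subset X$ and $V\subset P\setminus\{0\}$ be open, and let $f:D\to Y$ and $g:D\times V\to Z$ be continuously differentiable. The partial derivatives of $g$ are denoted by $\partial_1g$ and $\partial_2g$. For $p\in V$ we consider the program

$$\operatorname{Min} f(x)\quad\text{subject to}\quad x\in D,\ \ g(x,p)=0. \tag{$1_p$}$$

Fix a surjective $T\in\mathfrak L(Y,W)$ whose kernel has a closed complement $Y_T$. Let $J\in\mathfrak L(W,Y)$ be the inverse of $T|_{Y_T}$, and let $\pi$ be the projection onto $\operatorname{Ker}T$ along $Y_T$. Then

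$$TJ=I,\qquad T\pi=0,\qquad \pi J=0,\qquad JT+\pi=I. \tag{2}$$

A feasible point $x$ of $(1_p)$ is *$T$-optimal* if $Tf(x)\le Tf(\tilde x)$ for all feasible $\tilde x$. It is *regular* if $\partial_2g(x,p)$ is surjective and its kernel has a closed complement. In that case we fix such a complement and let $R_{x,p}\in\mathfrak L(Z,P)$ be the right inverse of $\partial_2g(x,p)$ with values in it.

This setting contains that of [10]. We shall not need the convexity of $V$, the positivity of $T$, or the lattice structure of $W$ assumed there. The condition $0\notin V$ is also used in [10], where it appears just before Proposition 3.2.

### 2.2 A tool for set-valued maps

Let $M$ be a subset of a Banach space and $m\in M$. Given sequences $m_k\to m$ in $M$ and $h_k\to0^+$, we say that $v$ is *tangent to $M$ along* $(m_k,h_k)$ if there are $v_k\to v$ with $m_k+h_kv_k\in M$ for all large $k$. The usual tangent cones [11] are then described as follows.

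- The *contingent cone* $T_M(m)$ consists of the vectors tangent along $(m,h_k)$ for some $(h_k)$.
- The *adjacent cone* $T^\flat_M(m)$ consists of those tangent along $(m,h_k)$ for every $(h_k)$.
- The *Clarke cone* $C_M(m)$ consists of those tangent along every $(m_k,h_k)$.

These cones depend only on the part of $M$ near $m$, and $C_M(m)\subset T^\flat_M(m)\subset T_M(m)$. The set $M$ is *derivable* at $m$ if $T_M(m)=T^\flat_M(m)$, and *tangentially regular* at $m$ if $T_M(m)=C_M(m)$.

A set-valued map $F$ has one of these properties when its graph does. Its *contingent derivative* $DF(p,y)$ is the set-valued map whose graph is $T_{\operatorname{Graph}F}(p,y)$.

**Lemma 2.1.** *Let $M$ and $N$ be subsets of Banach spaces. Let $r$ and $s$ be maps between these spaces, defined on open sets containing $M$ and $N$ respectively, such that*

$$r(M)\subset N,\qquad s(N)\subset M,\qquad r\circ s=\mathrm{id}\ \text{ on }N.$$

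*Fix $n\in N$ and put $m=s(n)$. Suppose that $s$ is differentiable at $n$, and that $r$ is differentiable with $r'$ continuous at $m$. Then*

$$T_N(n)=r'(m)\,T_M(m).$$

*If $M$ is derivable (respectively tangentially regular) at $m$, then so is $N$ at $n$.*

*Proof.* Put $L=r'(m)$. Whenever $m_k\to m$, $h_k\to0^+$ and $v_k\to v$, the mean value inequality applied to $r-L$ gives

$$\frac{r(m_k+h_kv_k)-r(m_k)}{h_k}\longrightarrow Lv. \tag{3}$$

Given $n_k\to n$ in $N$, put $m_k=s(n_k)$. Then $m_k\to m$ in $M$ and $r(m_k)=n_k$. By (3) and $r(M)\subset N$, if $v$ is tangent to $M$ along $(m_k,h_k)$, then $Lv$ is tangent to $N$ along $(n_k,h_k)$. Since $n_k\equiv n$ gives $m_k\equiv m$, we obtain

$$L\,K_M(m)\subset K_N(n)\qquad\text{for each of the cones }K=T,\ T^\flat,\ C. \tag{4}$$

Conversely, let $w\in T_N(n)$, and choose $h_k\to0^+$ and $w_k\to w$ with $n+h_kw_k\in N$. The vectors $v_k=(s(n+h_kw_k)-m)/h_k$ converge to $v=s'(n)w$ and satisfy $m+h_kv_k\in M$. Thus $v\in T_M(m)$. With $m_k\equiv m$, the quotient in (3) is $w_k$, so $w=Lv$. This proves the formula.

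Finally, if $T_M(m)=K_M(m)$ for $K=T^\flat$ or $K=C$, then

$$T_N(n)=L\,K_M(m)\subset K_N(n)\subset T_N(n). \qquad\square$$

## 3 Sensitivity analysis

The next two definitions and the hypothesis after them are those of [10].

**Definition 3.1.** *Let $x$ be a regular $T$-optimal solution of $(1_p)$. An operator $\mathcal G\in\mathfrak L(P,Y)$ is a Lagrange premultiplier associated with $x$ if*

*(a) $T\mathcal G\,R_{x,p}\,\partial_1g(x,p)=-Tf'(x)$,*

*(b) $T\mathcal G$ vanishes on $\operatorname{Ker}\partial_2g(x,p)$,*

*(c) $\pi\mathcal Gp=\pi f(x)$.*

*An operator $G\in\mathfrak L(Z,Y)$ is a Lagrange multiplier associated with $x$ if $G\,\partial_2g(x,p)$ is such a premultiplier.*

**Definition 3.2.** *For $p\in V$, let $\Phi(p)$ be the set of values of $f$ at the regular $T$-optimal solutions of $(1_p)$, and let $\Psi(p)$ be the set of all premultipliers associated with those solutions. Put $\check\Psi(p)=\{\mathcal Gp:\mathcal G\in\Psi(p)\}$.*

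The following hypothesis is in force from now on.

**Hypothesis 3.3.** *There is a differentiable map $\gamma:V\to D$ such that each $\gamma(p)$ is a regular $T$-optimal solution of $(1_p)$.*

The value function $S(p):=Tf(\gamma(p))$ is then differentiable on $V$, and

$$Tf(x)\ge S(p)\quad\text{whenever } g(x,p)=0, \tag{5}$$

with equality when $x$ is $T$-optimal. Our first step shows that $S'$ produces premultipliers.

**Proposition 3.4.** *Let $x$ be a regular $T$-optimal solution of $(1_p)$. Every $\mathcal G\in\mathfrak L(P,Y)$ with $T\mathcal G=S'(p)$ and $\pi\mathcal Gp=\pi f(x)$ is a premultiplier associated with $x$.*

*Proof.* Write $A=\partial_1g(x,p)$, $B=\partial_2g(x,p)$ and $R=R_{x,p}$. Let $(u,q)\in X\times P$ satisfy $Au+Bq=0$. Since $BR=I$, the implicit function theorem gives a $C^1$ curve $z$ in $Z$ with $z(0)=0$ and

$$g\bigl(x+tu,\ p+tq+Rz(t)\bigr)=0\qquad\text{for small }|t|.$$

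Differentiation at $t=0$ yields $z'(0)=0$. By (5), the function

$$t\longmapsto Tf(x+tu)-S\bigl(p+tq+Rz(t)\bigr)$$

takes values in $W_+$ and vanishes at $0$. Its derivative at $0$ therefore lies in $W_+\cap(-W_+)=\{0\}$, that is, $Tf'(x)u=S'(p)q$. Taking $q=-RAu$ gives (a), and taking $u=0$ gives (b). Condition (c) is assumed. $\square$

As in [10], the theorems assume that $T\Psi$ is differentiable at $p_0$. This has its usual meaning: near $p_0$, $T\Psi$ is a single-valued map into $\mathfrak L(P,W)$, and this map is differentiable at $p_0$ (see also Remark 3.8). We now construct the right inverse.

**Proposition 3.5.** *Let $(p_0,\mathcal G_0)\in\operatorname{Graph}\Psi$, and suppose that $T\Psi$ is differentiable at $p_0$. There are an open neighbourhood $U\subset V$ of $p_0$, on which $T\Psi=S'$, and a map $\sigma:U\times Y\to\mathfrak L(P,Y)$ such that:*

*(i) $T\sigma(p,y)=S'(p)$ and $\pi\sigma(p,y)p=\pi y$;*

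*(ii) $\sigma(p,y)\in\Psi(p)$ whenever $\pi y\in\pi\Phi(p)$;*

*(iii) if $\pi y_0=\pi\mathcal G_0p_0$, then $\sigma(p_0,y_0)=\mathcal G_0$ and $\sigma$ is differentiable at $(p_0,y_0)$.*

*Proof.* Since $p_0\ne0$, there is $\ell\in P^*$ with $\ell(p_0)\neq0$. Choose $U$ on which $\ell$ does not vanish and $T\Psi$ is single-valued, and define

$$\sigma(p,y)q:=JS'(p)q+\pi\mathcal G_0q+\frac{\ell(q)}{\ell(p)}\,\pi(y-\mathcal G_0p),\qquad q\in P. \tag{6}$$

Statement (i) follows from (2), and (ii) follows from (i) and Proposition 3.4. Taking $y=f(\gamma(p))$ shows that $S'(p)\in T\Psi(p)$. Hence $T\Psi=S'$ on $U$, and $S'$ is differentiable at $p_0$.

The other two operators in (6) depend smoothly on $(p,y)$, so $\sigma$ is differentiable at $(p_0,y_0)$. If $\pi y_0=\pi\mathcal G_0p_0$, the last term vanishes there, and $\sigma(p_0,y_0)=JT\mathcal G_0+\pi\mathcal G_0=\mathcal G_0$. $\square$

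Each of the two theorems is now an application of Lemma 2.1, and neither depends on the other. In both proofs we take $U$ and $\sigma$ from Proposition 3.5, refer to its statements as (i)–(iii), and put

$$M=\operatorname{Graph}(\Psi|_U),\qquad m=(p_0,\mathcal G_0),\qquad s(p,y)=(p,\sigma(p,y)).$$

The notation $D\Psi(p_0,\mathcal G_0)(q)(p_0)$ stands for the possibly empty set $\{Hp_0:H\in D\Psi(p_0,\mathcal G_0)(q)\}$. The first theorem contains [10, Theorem 3.10].

**Theorem 3.6.** *Let $(p_0,\mathcal G_0)\in\operatorname{Graph}\Psi$, and suppose that $T\Psi$ is differentiable at $p_0$. Then*

$$D\check\Psi(p_0,\mathcal G_0p_0)(q)=\mathcal G_0q+D\Psi(p_0,\mathcal G_0)(q)(p_0),\qquad q\in P. \tag{7}$$

*If $\Psi$ is derivable (respectively tangentially regular) at $(p_0,\mathcal G_0)$, then so is $\check\Psi$ at $(p_0,\mathcal G_0p_0)$.*

*Proof.* Put $N=\operatorname{Graph}(\check\Psi|_U)$ and $n=(p_0,\mathcal G_0p_0)$. The smooth map $r(p,\mathcal G)=(p,\mathcal Gp)$ sends $M$ into $N$.

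If $(p,y)\in N$, then $\pi y\in\pi\Phi(p)$ by (c), so $s(p,y)\in M$ by (ii). Also $Ty=S'(p)p$, so by (i) the vectors $\sigma(p,y)p$ and $y$ have the same images under $T$ and $\pi$. Hence $r(s(p,y))=(p,y)$.

By (iii), $s(n)=m$ and $s$ is differentiable at $n$. Lemma 2.1 now gives all the assertions, because

$$r'(m)(q,H)=(q,\ \mathcal G_0q+Hp_0). \tag{8}$$

$\square$

The second is the envelope theorem, and contains [10, Theorem 3.11].

**Theorem 3.7.** *Let $p_0\in V$, let $x_0$ be a regular $T$-optimal solution of $(1_{p_0})$, and let $\mathcal G_0$ be a premultiplier associated with $x_0$. In particular, one may take $\mathcal G_0=G\,\partial_2g(x_0,p_0)$ for any Lagrange multiplier $G$ associated with $x_0$. Suppose that $T\Psi$ is differentiable at $p_0$. Then*

$$D\Phi(p_0,f(x_0))(q)=\mathcal G_0q+\pi D\Psi(p_0,\mathcal G_0)(q)(p_0),\qquad q\in P. \tag{9}$$

*If $\Psi$ is derivable (respectively tangentially regular) at $(p_0,\mathcal G_0)$, then so is $\Phi$ at $(p_0,f(x_0))$.*

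*Proof.* Put $N=\operatorname{Graph}(\Phi|_U)$ and $n=(p_0,f(x_0))$. On $U\times\mathfrak L(P,Y)$ define

$$r(p,\mathcal G):=\bigl(p,\ JS(p)+\pi\mathcal Gp\bigr). \tag{10}$$

If $\mathcal G\in\Psi(p)$ is associated with $x$, then $S(p)=Tf(x)$ and $\pi\mathcal Gp=\pi f(x)$. Thus $r(p,\mathcal G)=(p,f(x))$ by (2), and $r(M)\subset N$.

If $(p,y)\in N$, then $s(p,y)\in M$ by (ii). Since $S(p)=Ty$, statement (i) gives $r(s(p,y))=(p,JTy+\pi y)=(p,y)$. By (c) and (iii), $s(n)=m$ and $s$ is differentiable at $n$.

Finally, $r$ is differentiable, and $r'$ is continuous at $m$ because $S'=T\Psi$ is continuous at $p_0$. Since $S'(p_0)=T\mathcal G_0$,

$$r'(m)(q,H)=(q,\ JT\mathcal G_0q+\pi\mathcal G_0q+\pi Hp_0)=(q,\ \mathcal G_0q+\pi Hp_0).$$

Lemma 2.1 gives all the assertions. $\square$

**Remark 3.8.** Nothing is lost by including single-valuedness in the differentiability of $T\Psi$. Suppose that a premultiplier $\mathcal G$ associated with $x$ has $T\mathcal G\ne S'(p)$. Since $p\neq0$, Proposition 3.4 provides another one, associated with the same $x$, whose composition with $T$ is $S'(p)$. Conditions (a)–(c) are affine in $\mathcal G$, so $T\Psi(p)$ contains a whole line. Thus $T\Psi(p)$ is a singleton as soon as it is bounded.

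Single-valuedness is automatic if $\partial_1g$ is surjective at the regular $T$-optimal solutions, because (a) and (b) then determine $T\mathcal G$. It is stated without this proviso in [10, Proposition 3.5], but some condition is needed. Take all spaces and $D$ equal to $\mathbb R$, with $T=I$, $V=(1,3)$, $f=0$ and $g(x,p)=x^3-3x-p$. The root $x>1$ is a smooth selection, yet for $p=2$ every real number is a premultiplier associated with $x=-1$.

**Remark 3.9.** If $Y=W=\mathbb R$ and $T=I$, then $\pi=0$ and $\Phi=S$. Formula (9) becomes the classical identity $S'(p_0)=G\,\partial_2g(x_0,p_0)$.

We close with a tangentially regular case in which $T\Psi$ is not continuously differentiable.

**Example 3.10.** Let $X=Y=D=\mathbb R^2$, $P=Z=W=\mathbb R$ and $V=(0,\infty)$. Put $d=(1,1)$, $e=(1,-1)$, $Ty=(y_1+y_2)/2$ and $Y_T=\mathbb Rd$. Define

$$a(t)=1+\Bigl|(t-1)^3\sin\frac1{t-1}\Bigr|\quad(t\neq1),\qquad a(1)=1,\qquad \varphi(t)=\int_1^ta(\tau)\,d\tau,$$

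and consider the program with

$$f(x)=\varphi(x_1)\,d+(x_1^2+x_2^2)\,e,\qquad g(x,p)=x_1-p.$$

Every feasible point is regular and $T$-optimal, and $\gamma(p)=(p,0)$ satisfies Hypothesis 3.3. Identifying $\mathfrak L(\mathbb R,Y)$ with $Y$, we find

$$\Phi(p)=\{\varphi(p)d+te:t\ge p^2\},\qquad \Psi(p)=\{a(p)d+te:t\ge p\}.$$

Take $p_0=1$, $x_0=(1,0)$ and $\mathcal G_0=d+e$. On $[1-\delta,1+\delta]$ the function $a=T\Psi$ has Lipschitz constant at most $\delta+3\delta^2$. Hence $a'(1)=0$, and $\Psi$ is tangentially regular at $(1,\mathcal G_0)$ with $D\Psi(1,\mathcal G_0)(q)=\{te:t\ge q\}$.

The function $a$ has corners accumulating at $1$, so it is not continuously differentiable there. Theorem 3.7 still shows that $\Phi$ is tangentially regular at $(1,e)$, and

$$D\Phi(1,e)(q)=q(d+e)+\{te:t\ge q\}=\{qd+te:t\ge2q\},$$

in agreement with the explicit expression for $\Phi$.
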